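# BlockHedge: Maximising a Maximum with Exact Costs and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MaxHedge framework a learner repeatedly selects actions within an energy budget, earns the largest of their rewards and pays all of their costs. We show that an efficient learner needs to discount only the reward, and only by the factor that NP-hardness dictates. For every fixed $\epsilon>0$ we give a polynomial-time algorithm with $\mathcal O(\sqrt T)$ regret against $1-1/e-\epsilon$ times the reward of any feasible set, minus its exact cost. Energies are arbitrary and costs may have either sign.

The algorithm can also satisfy, with no violation, any fixed number of packing, covering and equality constraints with polynomially bounded integer coefficients. It handles all sums of budget-additive rewards, including coverage and facility location. To our knowledge the result is new even offline, where the known $(1-1/e-\epsilon)$-approximation violates covering constraints. For arbitrary monotone submodular rewards we obtain the factor $1/2-\epsilon$.

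## 1 Introduction

We study the online problem of Pasteris, Vitale, Chan, Wang and Herbster [1]. There are $n$ actions, each with a known energy. On each of $T$ trials the learner picks a set whose total energy is within a budget, and then sees the rewards and costs. Its profit is the largest reward in the set minus the total cost of the set. Facility location, knapsack median and 0-1 knapsack are special cases.

Their algorithm, MaxHedge, competes with a discounted profit. If the largest energy is a fraction $\beta$ of the budget, the comparator's rewards and negative costs are multiplied by $1-\exp(-(1-\sqrt\beta)^2)$. This tends to zero as $\beta\to1$. They leave open what profit is achievable.

Each part of the profit has its own answer. For the reward alone, the best factor in polynomial time is $1-1/e$ [2, 3]. For the costs alone, dynamic programming needs no discount at all [4]. We ask whether one learner can have both.

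The difficulty lies in leaving the costs undiscounted. Suppose the cost of each action is a large negative multiple of its energy. A learner that matches the comparator's cost must then match its total energy exactly, so it has to maximise the reward subject to a subset-sum *equality*. Methods based on enumeration and rounding lose a small fraction of the linear term, and here that loss can exceed the entire reward.

Our algorithm, BlockHedge, achieves both, up to $\epsilon$ in the factor on the reward. It gives the following results.

* **Online.** The regret is $\mathcal O(\sqrt T)$ against $(1-1/e-\epsilon)\cdot\text{reward}-\text{cost}$, for arbitrary energies and with additional exact constraints (Theorem 5.7). No constant above $1-1/e$ is possible unless $\mathrm{NP}=\mathrm{RP}$ (Appendix C).
* **Offline.** Coverage functions and sums of budget-additive functions have a pseudo-polynomial $(1-1/e-\epsilon)$-approximation under any fixed number of exact linear constraints (Theorem 6.2).
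* **General rewards.** For all monotone submodular rewards, both statements hold with $1/2-\epsilon$ (Theorem B.1).

The starting point is the knapsack dynamic program, run greedily so that it keeps one good set per state. This respects costs and constraints exactly. Its weakness is that a set it keeps may duplicate the part of the optimum that has not yet been processed. Three steps overcome this.

1. On a small random block of actions, taken in random order, the dynamic program loses almost nothing. This requires its objective to be independent of the block.
2. Different blocks must be coordinated, and doing so directly would destroy that independence. We therefore learn the objectives in a *rehearsal* on independently sampled blocks, whose sets are never played.
3. We then use these objectives on the blocks of a random *partition*, for which energies add up correctly. A second-moment inequality shows that the parts of a partition are almost as good as independent samples.

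### 1.1 Related Work

The closest work is that of Mizrachi, Schwartz, Spoerhase and Uniyal [5], on monotone submodular maximisation with a fixed number of packing and covering constraints. They obtain $1-1/e-\epsilon$ while violating the covering constraints by a factor $1-\epsilon$. They also introduced the greedy dynamic program. Its basic version has ratio $1/e$ and meets half of each covering requirement, and they refine it in special cases. Our tables are random-order, online versions of it.

Guarantees of the form $(1-1/e)f+\ell$, with $\ell$ linear, are known under matroid constraints, both offline [6, 7] and online [8]. Our increasing weights on the reward are the distorted objectives of Feldman [7] and Harshaw et al. [9]. For a knapsack constraint, Yoshida [10] gives an offline guarantee that loses $\epsilon(f+\ell)$, in time exponential in $1/\epsilon$. That loss cannot be made inverse-polynomial in polynomial time by his algorithm.

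Streeter and Golovin [11] learn submodular functions with a budget that holds in expectation. From them we take the idea of assigning an experts algorithm to each greedy decision. Si Salem et al. [12] study our class of rewards online under matroid constraints. The class goes back to Stobbe and Krause [13]. Pasteris et al. [14] treat sums of maxima with bandit feedback under a cardinality constraint.

The rehearsal is a form of continuous greedy [15]. Lemma 5.1 is in the spirit of concentration results for random matchings [16], and Lemma 5.5 is a decoupling inequality of the kind studied in [17]. We prove both directly.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

For a vector $v$ and a set $X\subseteq[n]$, write $v(X)=\sum_{i\in X}v_i$. All set functions vanish on $\emptyset$, and $g(Y\mid X)=g(X\cup Y)-g(X)$.

A *$p$-sample* of a set contains each of its elements independently with probability $p$. A *random partition into $\ell$ parts* sends each action to an independent uniformly random part.

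Let $S_{<s}$ be the set of elements of $S$ smaller than $s$. If $g$ is monotone submodular and $R\subseteq S$, then $g(R)\ge\sum_{s\in R}g(s\mid S_{<s})$. Hence, if a random $R\subseteq S$ contains each element of $S$ with probability $q$,
$$\mathbb E\,g(R)\ge q\,g(S).\tag{1}$$

**Definition 2.1.** A *threshold reward* is a function, given by its coefficients, of the form
$$f=\sum_k b_kh_k,\qquad h_k(X)=\min\Big\{1,\sum_{i\in X}a_{k,i}\Big\},\qquad b_k,a_{k,i}\ge0 .$$

Threshold rewards are monotone submodular. For disjoint sets $Y_1,\dots,Y_M$, each term satisfies
$$h_k(Y_1\cup\dots\cup Y_M)\ge1-\prod_{l=1}^M\big(1-h_k(Y_l)\big).\tag{2}$$

A maximum is a threshold reward. If $r_1\ge\dots\ge r_n\ge r_{n+1}=0$ then, as in [1],
$$\max_{i\in X}r_i=\sum_{k=1}^n(r_k-r_{k+1})\min\{1,|X\cap[k]|\}.$$

We use the standard bound for Hedge [18, Theorem 2.2]. With at most $D$ experts, gains in $[-G,G]$ and learning rate $\sqrt{2\ln D/T}/G$, its expected regret is at most $G\sqrt{2T\ln D}$. Arithmetic on its weights is counted at unit cost.

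### 2.2 Problem Setup

Each action $i$ has a non-negative integer *energy* $z_i$, and there is an integer budget $U$. These numbers are written in binary, so arbitrary rational energies are covered by scaling.

To express exact constraints, each action also has a *label* $\gamma_i$ in a finite commutative monoid $(\Gamma,+,0)$, given by its addition table. For a given $\Gamma_0\subseteq\Gamma$, a set $X$ is *feasible* if
$$z(X)\le U\quad\text{and}\quad\gamma(X)\in\Gamma_0 .$$
We assume that a feasible set exists. One such set, $X_0$, is found by the dynamic program that computes the least energy of each label. The problem of [1] has $\Gamma=\Gamma_0=\{0\}$.

Nature fixes in advance threshold rewards $f^t=\sum_kb^t_kh^t_k$ and cost vectors $c^t\in\mathbb R^n$. On trial $t$:

1. The learner selects a feasible set $X^t$.
2. It earns the profit $\mu^t(X^t)=f^t(X^t)-c^t(X^t)$.
3. It observes $f^t$ and $c^t$.

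The learner knows $T$, and bounds $f^t\le\hat r$ and $|c^t_i|\le\hat c$. Put
$$G=\hat r+n\hat c,\qquad D=2|\Gamma|(U+1),\qquad\rho=G\big(\sqrt{2T\ln D}+2\big).$$
Given $\epsilon\in(0,1/2]$, we use the constants
$$m=\Big\lceil\frac{(2+\ln(2/\epsilon))^2}{\epsilon}\Big\rceil,\quad M=m^2,\quad p=\frac1M,\quad N=\Big\lceil\frac M{\epsilon^2}\Big\rceil,\quad\eta=\frac MN .$$

We will show that, for every feasible $S$,
$$\mathbb E\sum_{t=1}^T\mu^t(X^t)\ge\sum_{t=1}^T\Big(\big(1-\tfrac1e-2\epsilon\big)f^t(S)-c^t(S)\Big)-\big(n+\sqrt{N+M}\big)\rho .$$

Section 3 defines the algorithm and Section 4 shows that it is feasible and efficient. Section 5 proves the bound and Section 6 specialises it.

## 3 Algorithms

BlockHedge has three levels. The lowest runs Hedge for all budgets at once, while making only polynomially many distinct choices.

**Algorithm 1: Nested Hedge.** There are at most $D$ experts, each with a fixed *level* in $\{0,\dots,U\}$. On each trial:

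1. Give each expert the weight $\exp(\kappa\cdot\text{its cumulative gain})$, where $\kappa=\sqrt{2\ln D/T}/G$.
2. Let $C(u)$ be the total weight of the experts of level at most $u$. Group the levels with $C(u)>0$ into intervals according to the value of $\lfloor T\ln C(u)\rfloor$.
3. For each interval, with least element $u_0$, draw an expert of level at most $u_0$ with probability proportional to its weight. This expert is the *choice* of every level in the interval.

The next level is an online dynamic program. Its *states* are the pairs in $\Sigma=\Gamma\times\{0,\dots,U\}$. The state of a set $Y$ is $\sigma(Y)=(\gamma(Y),z(Y))$. We say that $Y$ *fits* $(\gamma,u)$ if $\gamma(Y)=\gamma$ and $z(Y)\le u$.

**Algorithm 2: Table$(A,\nu)$.** The inputs are a set $A$ of $a$ actions and an integer $\nu\ge a$. Draw once a uniformly random order $e_1,\dots,e_a$ of $A$, and put $\omega_j=(1-1/\nu)^{a-j}$. On trial $t$, build partial maps $Y^t_0,\dots,Y^t_a$ from states to sets as follows.

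1. Set $Y_0^t(0,u)=\emptyset$ for all $u$.
2. For each layer $j=1,\dots,a$:
   * A *move* consists of a state $(\gamma',u')$ in the domain of $Y^t_{j-1}$ and a set $I\subseteq\{e_j\}$ with $u'+z(I)\le U$. Its label is $\gamma'+\gamma(I)$ and its level is $u'+z(I)$. It *proposes* the set $Y^t_{j-1}(\gamma',u')\cup I$.
   * For each $\gamma$, a separate copy of Algorithm 1 has the moves of label $\gamma$ as its experts. Let $Y^t_j(\gamma,u)$ be the proposal of its choice at level $u$, if it has one.
3. Output the *entries* $Y^t=Y^t_a$.
4. After the trial the table is *fed* a function $g^t$. A move of layer $j$ that proposed $V$ gains $\omega_jg^t(V)-c^t(V)$.

The domains and the moves do not depend on $t$.

The top level does not know which entries to read. It runs Hedge over all *guesses*
$$(\xi_1,\dots,\xi_N,\zeta_1,\dots,\zeta_M)\in\Sigma^{N+M}.$$

**Algorithm 3: BlockHedge.** Before the first trial, draw independently:

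* $p$-samples $B_1,\dots,B_N$ of $[n]$;
* a random partition $A_1,\dots,A_M$ of $[n]$;
* uniformly random indices $\tau_1,\dots,\tau_M\in[N]$.

Put $\theta_\tau=(1-\epsilon)^2(1-1/N)^{N-\tau}$. Each guess defines the following learner, which reads undefined entries as $\emptyset$.

1. *Rehearsal.* For $\tau=1,\dots,N$, run Table$(B_\tau,n)$ and let $Z^t_\tau$ be its entry at $\xi_\tau$. After the trial, feed it
$$g^t_\tau=\theta_\tau\sum_kb^t_k\lambda^t_{k,\tau-1}h^t_k,\qquad\text{where}\quad\lambda^t_{k,\tau}=\prod_{\tau'\le\tau}\big(1-\eta\,h^t_k(Z^t_{\tau'})\big).$$
2. *Play.* For $l=1,\dots,M$, run Table$(A_l,n)$ and let $X^t_l$ be its entry at $\zeta_l$. After the trial, feed it $g^t_{\tau_l}$.
3. Suggest $X^t_1\cup\dots\cup X^t_M$ if this set is feasible, and $X_0$ otherwise.

Every layer of each of the $N+M$ tables has its own independent random bits, and all guesses use the same bits. BlockHedge plays the suggestion of a guess drawn by Hedge. The gain of a guess is the profit of its suggestion.

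## 4 Feasibility and Running Time

By induction on the layer, every entry of Table$(A,\nu)$ is a subset of $A$ that fits its state. Likewise, the entry at $\sigma(Y)$ is defined whenever $Y\subseteq A$ and $z(Y)\le U$.

**Definition 4.1.** For a feasible set $S$, the *correct guess* is $\xi_\tau=\sigma(S\cap B_\tau)$ and $\zeta_l=\sigma(S\cap A_l)$.

**Theorem 4.2.** Every set played by BlockHedge is feasible. The correct guess always suggests $X^t_1\cup\dots\cup X^t_M$.

*Proof.* The first claim holds by construction. Under the correct guess, the sets $X^t_l$ are disjoint and fit the states $\sigma(S\cap A_l)$. Their union therefore has label $\gamma(S)$ and energy at most $z(S)$. ∎

The numbers of states and guesses can be exponential, but only polynomially many of them behave differently.

**Theorem 4.3.** Each trial can be implemented in time $(2nT|\Gamma|\log_2 D)^{\mathcal O(N)}$, times a polynomial in the length of the rewards seen so far. Here $N=\mathcal O(\epsilon^{-4}\log^4(2/\epsilon))$.

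*Proof.* See Appendix A. ∎

## 5 Bounding the Cumulative Profit

### 5.1 Hitting with a Random Partition

Think of $\varphi(A)$ as the probability that the set selected from a block $A$ serves a given user. For $M$ independent blocks, the user would be missed with probability at most $\exp(-M\,\mathbb E\varphi)$. We show that a partition does almost as well, with no assumption on $\varphi$.

**Lemma 5.1.** Let $A_1,\dots,A_M$ be a random partition into $M=m^2$ parts. Let $\varphi:2^{[n]}\to[0,1]$ and $\Lambda=M\,\mathbb E\varphi(A_1)$. Then
$$\mathbb E\prod_{l=1}^M\big(1-\varphi(A_l)\big)\le e^{-\Lambda}+\frac{\Lambda^2+3\Lambda}{2m}.$$

*Proof.* For $J\subseteq[n]$ and $q\in(0,1)$, let
$$\chi^q_J(A)=\prod_{i\in J}\frac{\mathbf 1[i\in A]-q}{\sqrt{q(1-q)}} .$$
These functions form an orthonormal basis under the law of a $q$-sample. If $A$ and $A'$ are different parts of a random partition into $\ell$ parts, independence across actions gives
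$$\mathbb E\big[\chi^{1/\ell}_J(A)\,\chi^{1/\ell}_{J'}(A')\big]=\mathbf 1[J=J']\Big(\frac{-1}{\ell-1}\Big)^{|J|}.\tag{3}$$

Write $\varphi=\sum_J\hat\varphi_J\chi^p_J$. Then $\hat\varphi_\emptyset=\Lambda/M$ and $\sum_J\hat\varphi_J^2=\mathbb E\varphi^2\le\Lambda/M$. The terms with $|J|=1$ in (3) are negative, so for $l\ne l'$,
$$\mathbb E[\varphi(A_l)\varphi(A_{l'})]\le\frac{\Lambda^2}{M^2}+\frac{\Lambda}{M(M-1)^2}\le\frac{\Lambda^2+\Lambda}{M^2}.\tag{4}$$

Arrange the parts in an $m\times m$ array $(A_{xy})$. Let $R_x=\bigcup_yA_{xy}$ and $R=(R_1,\dots,R_m)$. Define
$$H=\mathbb E\Big[\sum_{x,y}\varphi(A_{xy})\,\Big|\,R\Big],\qquad Q_x=\mathbb E\Big[1-\prod_y\big(1-\varphi(A_{xy})\big)\,\Big|\,R\Big],\qquad Q=\sum_xQ_x .$$
Given $R$, different rows are subdivided independently. The quantity to be bounded is therefore $\mathbb E\prod_x(1-Q_x)$, which is at most $\mathbb Ee^{-Q}$.

By the Bonferroni inequalities, $Q\le H$, and $\mathbb E(H-Q)$ is at most the sum of (4) over the pairs that share a row. There are at most $m^3/2$ such pairs, so
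$$\mathbb E(H-Q)\le\frac{\Lambda^2+\Lambda}{2m}.\tag{5}$$

Next we show that $H$ is concentrated. For a single action $i$,
$$\mathbb E\big[\mathbf 1[i\in A_{xy}]-p\mid R\big]=\frac1m\Big(\mathbf 1[i\in R_x]-\frac1m\Big).$$
Normalising and multiplying over $i\in J$ gives
$$\mathbb E[\chi^p_J(A_{xy})\mid R]=(m+1)^{-|J|/2}\chi^{1/m}_J(R_x).$$
Now (3), with $\ell=m$, yields
$$\operatorname{Var}H=m^3\sum_{J\ne\emptyset}\frac{\hat\varphi_J^2}{(m+1)^{|J|}}\Big[1+(m-1)\Big(\frac{-1}{m-1}\Big)^{|J|}\Big].$$
The bracket vanishes when $|J|=1$ and is at most $2$ otherwise. Hence
$$\operatorname{Var}H\le\frac{2m^3}{(m+1)^2}\cdot\frac\Lambda M\le\frac{2\Lambda}m.\tag{6}$$

On $[0,\infty)$, the first two derivatives of $e^{-x}$ are at most $1$ in absolute value. Since $\mathbb EH=\Lambda$,
$$\mathbb Ee^{-Q}\le\mathbb Ee^{-H}+\mathbb E(H-Q)\le e^{-\Lambda}+\tfrac12\operatorname{Var}H+\mathbb E(H-Q).$$
Substituting (5) and (6) completes the proof. ∎

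**Theorem 5.2.** In the setting of Lemma 5.1,
$$\mathbb E\Big[1-\prod_l\big(1-\varphi(A_l)\big)\Big]\ge(1-\epsilon)\big(1-e^{-\Lambda}\big).$$

*Proof.* Let $K=\ln(2/\epsilon)$, and first suppose $\Lambda\le K$. Since $\Lambda\le(1+\Lambda)(1-e^{-\Lambda})$, the error term in Lemma 5.1 is at most
$$\frac{(K+1)(K+3)}{2m}\big(1-e^{-\Lambda}\big)\le\frac\epsilon2\big(1-e^{-\Lambda}\big).$$
If $\Lambda>K$, apply this to the smaller function $K\varphi/\Lambda$. The left-hand side is then at least $(1-\epsilon/2)^2\ge1-\epsilon$. ∎

### 5.2 The Profit of a Table

**Lemma 5.3.** Run Algorithm 1 on a fixed sequence of gains in $[-G,G]$. For every level $u$, the expected total gain of its choices at $u$ is at least the total gain of any expert of level at most $u$, minus $\rho$.

*Proof.* See Appendix A. ∎

The next theorem says that a table on a $q$-sample collects almost a $q$ fraction of the comparator's reward, against exactly a $q$ fraction of its cost.

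**Theorem 5.4.** Fix monotone submodular functions $g^1,\dots,g^T$ with values in $[0,\hat r]$. Fix sets $S\subseteq E\subseteq[n]$ with $z(S)\le U$, and let $\nu=|E|$. Let $A$ be a $q$-sample of $E$. Let $V^t$ be the entry at $\sigma(S\cap A)$ of Table$(A,\nu)$ when it is fed these functions. Then
$$\mathbb E\sum_t\big(g^t(V^t)-c^t(V^t)\big)\ge q\sum_t\big((1-q)g^t(S)-c^t(S)\big)-q\nu\rho .$$

*Proof.* We may assume $\nu\ge1$. Condition on $a=|A|$. Then $e_1,\dots,e_a$ are the first $a$ elements of a uniformly random order of $E$. Let
$$\sigma_j=\sigma(S\cap\{e_1,\dots,e_j\}),\qquad V^t_j=Y^t_j(\sigma_j),\qquad\Phi^t_j=\omega_jg^t-c^t .$$

The move $(\sigma_{j-1},S\cap\{e_j\})$ has the label and level of $\sigma_j$. Once the order and the random bits of the earlier layers are fixed, so are all gains in layer $j$. Lemma 5.3 therefore gives
$$\mathbb E\sum_t\Phi^t_j(V^t_j)\ge\mathbb E\sum_t\Phi^t_j\big(V^t_{j-1}\cup(S\cap\{e_j\})\big)-\rho.\tag{7}$$

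The set $V=V^t_{j-1}$ is determined by $e_1,\dots,e_{j-1}$ and the bits of the earlier layers. Given these, $e_j$ is uniform on the remaining elements. Let $S_j=S\setminus\{e_1,\dots,e_{j-1}\}$. The conditional expected increase in $g^t$ is
$$\frac1{\nu-j+1}\sum_{s\in S_j}g^t(s\mid V)\ge\frac1\nu\big(g^t(S_j)-g^t(V)\big).$$

By (1), $\mathbb Eg^t(S_j)\ge(1-\frac{j-1}\nu)g^t(S)$. Since $e_j\notin V$, the unconditional expected increase in cost is exactly $c^t(S)/\nu$. We also have
$$\omega_j\Big(1-\frac1\nu\Big)=\omega_{j-1},\qquad\omega_j\Big(1-\frac{j-1}\nu\Big)\ge1-\frac{a-1}\nu .$$
So (7) implies
$$\mathbb E\sum_t\big(\Phi^t_j(V^t_j)-\Phi^t_{j-1}(V^t_{j-1})\big)\ge\frac1\nu\sum_t\Big(\Big(1-\frac{a-1}\nu\Big)g^t(S)-c^t(S)\Big)-\rho .$$

Sum over $j\le a$, noting that $V^t_0=\emptyset$ and $\omega_a=1$. Finally average over $a$, using $\mathbb Ea=q\nu$ and $\mathbb E[a(a-1)]\le q^2\nu^2$. ∎

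### 5.3 From Rehearsal to Play

Each rehearsal objective adapts to the sets drawn earlier in the rehearsal, whereas play uses fresh draws. The next lemma shows that little is lost by this.

**Lemma 5.5.** Let $x_1,\dots,x_N\in[0,1]$ be adapted to a filtration $(\mathcal H_\tau)$, and let $q_\tau=\mathbb E[x_\tau\mid\mathcal H_{\tau-1}]$. Then
$$\mathbb E\Big[1-\exp\Big(-\eta\sum_\tau q_\tau\Big)\Big]\ge(1-\epsilon)\,\mathbb E\Big[1-\prod_\tau(1-\eta x_\tau)\Big].$$

*Proof.* Let
$$\lambda=\prod_\tau(1-\eta x_\tau),\qquad L=\prod_\tau(1+\eta x_\tau/\epsilon)\,e^{-\eta q_\tau/\epsilon}.$$
Each factor of $L$ has conditional mean at most $1$, so $\mathbb EL\le1$.

The function $(1-\epsilon)\ln(1-y)+\epsilon\ln(1+y/\epsilon)$ vanishes at $0$ and has non-negative derivative on $[0,\epsilon^2]$. Since $\eta\le\epsilon^2$, it is non-negative at each $y=\eta x_\tau$. Together with the weighted AM–GM inequality, this gives
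$$\exp\Big(-\eta\sum_\tau q_\tau\Big)\le\lambda^{1-\epsilon}L^\epsilon\le(1-\epsilon)\lambda+\epsilon L .$$
Take expectations and subtract from $1$. ∎

For the rest of this section, fix a feasible $S$ and consider the learner of the correct guess. Write $\bar X^t=X^t_1\cup\dots\cup X^t_M$ for its suggestion, and define the *rehearsed reward*
$$F^t_\tau=\sum_kb^t_k\big(1-\lambda^t_{k,\tau}\big).$$
Let $\mathcal H_\tau$ be generated by $B_1,\dots,B_\tau$ and all the randomness of their tables. The whole sequence $g^1_\tau,\dots,g^T_\tau$ is determined by $\mathcal H_{\tau-1}$.

**Theorem 5.6.** On every trial $t$,
$$\mathbb E\,\mu^t(\bar X^t)\ge\mathbb E\Big[(1-\epsilon)^2F^t_N-\eta\sum_{\tau=1}^Nc^t(Z^t_\tau)\Big].$$

*Proof.* For a fixed set $A$, consider a fresh Table$(A,n)$ that has been fed $g^1_\tau,\dots,g^{t-1}_\tau$. Let $\mathcal Y_\tau(A)$ be the law of its entry at $\sigma(S\cap A)$ on trial $t$. This family of laws is determined by $\mathcal H_{\tau-1}$. By construction:

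* Given $\mathcal H_{\tau-1}$ and $B_\tau$, the set $Z^t_\tau$ has law $\mathcal Y_\tau(B_\tau)$.
* Given $\mathcal H_N$ and the partition, the sets $X^t_l$ are independent, with laws $\frac1N\sum_\tau\mathcal Y_\tau(A_l)$.

Each $A_l$ is a $p$-sample independent of $\mathcal H_N$. So, for any set function $\psi$,
$$\sum_{l=1}^M\mathbb E[\psi(X^t_l)\mid\mathcal H_N]=\eta\sum_{\tau=1}^N\mathbb E[\psi(Z^t_\tau)\mid\mathcal H_{\tau-1}].\tag{8}$$
Taking $\psi=c^t$ shows that $\mathbb Ec^t(\bar X^t)=\eta\sum_\tau\mathbb Ec^t(Z^t_\tau)$.

For the reward, fix a term $h=h^t_k$ and condition on $\mathcal H_N$. Let $\varphi(A)$ be the mean of $h$ under $\frac1N\sum_\tau\mathcal Y_\tau(A)$. By (8), the parameter $\Lambda$ of this function equals $\eta\sum_\tau q_\tau$, where $q_\tau=\mathbb E[h(Z^t_\tau)\mid\mathcal H_{\tau-1}]$. By (2), conditional independence and Theorem 5.2,
$$\mathbb E[h(\bar X^t)\mid\mathcal H_N]\ge(1-\epsilon)\Big(1-\exp\Big(-\eta\sum_\tau q_\tau\Big)\Big).$$
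Lemma 5.5, with $x_\tau=h(Z^t_\tau)$, now gives $\mathbb Eh(\bar X^t)\ge(1-\epsilon)^2\,\mathbb E[1-\lambda^t_{k,N}]$. Multiply by $b^t_k$ and sum over $k$. ∎

### 5.4 The Main Bound

**Theorem 5.7.** For every feasible set $S$, BlockHedge satisfies
$$\mathbb E\sum_{t=1}^T\mu^t(X^t)\ge\sum_{t=1}^T\Big(\big(1-\tfrac1e-2\epsilon\big)f^t(S)-c^t(S)\Big)-\big(n+\sqrt{N+M}\big)\rho .$$

*Proof.* From the definitions, and from $\lambda h\ge h-(1-\lambda)$ for $\lambda,h\in[0,1]$, we have
$$\eta\,g^t_\tau(Z^t_\tau)=\theta_\tau\big(F^t_\tau-F^t_{\tau-1}\big),\qquad g^t_\tau(S)\ge\theta_\tau\big(f^t(S)-F^t_{\tau-1}\big).$$

Condition on $\mathcal H_{\tau-1}$ and apply Theorem 5.4 to the $\tau$-th rehearsal table, with $E=[n]$ and $q=p$. Multiply by $\eta$, and use $\eta p=1/N$ and $F^t_{\tau-1}\ge0$:
$$\mathbb E\sum_t\Big(\theta_\tau\big(F^t_\tau-F^t_{\tau-1}\big)-\eta c^t(Z^t_\tau)\Big)\ge\frac1N\,\mathbb E\sum_t\Big(\theta_\tau\big((1-p)f^t(S)-F^t_{\tau-1}\big)-c^t(S)\Big)-\frac{n\rho}N.\tag{9}$$

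Since $\theta_\tau(1-1/N)=\theta_{\tau-1}$ and $F^t_0=0$, the terms involving $F$ telescope to $\theta_NF^t_N=(1-\epsilon)^2F^t_N$ when we sum over $\tau$. Moreover,
$$\frac{1-p}N\sum_{\tau=1}^N\theta_\tau=(1-p)(1-\epsilon)^2\big(1-(1-1/N)^N\big)\ge(1-3\epsilon)\big(1-\tfrac1e\big)\ge1-\tfrac1e-2\epsilon .$$
Combining this with Theorem 5.6 gives
$$\mathbb E\sum_t\mu^t(\bar X^t)\ge\sum_t\Big(\big(1-\tfrac1e-2\epsilon\big)f^t(S)-c^t(S)\Big)-n\rho .$$

Finally, fix all randomness except that of the top-level Hedge. The correct guess is then one fixed expert among at most $D^{N+M}$, and all gains are fixed. The expected regret against it is at most $\sqrt{N+M}\,\rho$. ∎

## 6 Special Cases

### 6.1 Maximum Reward under an Energy Budget

Take $\Gamma=\{0\}$ and $f^t(X)=\max_{i\in X}r^t_i$. Theorem 5.7 gives the factor $1-1/e-2\epsilon$ for online knapsack median and undiscounted regret for online 0-1 knapsack. It gives both at once when rewards and costs are combined. Neither guarantee depends on the largest energy.

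MaxHedge also scales down the comparator's positive costs, in exchange for a smaller factor on the reward. The same exchange is available here.

**Theorem 6.1.** Let $\Gamma=\{0\}$ and $\delta\in(0,1]$. Run BlockHedge with $\theta_\tau=(1-\epsilon)^2(1-\delta/N)^{N-\tau}$. Then, for every feasible $S$,
$$\mathbb E\sum_t\mu^t(X^t)\ge\sum_t\Big((1-3\epsilon)(1-e^{-\delta})f^t(S)-\delta c^t(S)\Big)-\big(n+\sqrt{N+M}\big)\rho .$$

*Proof.* In the analysis, give each table its own independent $\delta$-sample $S'$ of $S$, regarded as part of that table's randomness. Let the correct guess for a table on $A$ be $\sigma(S'\cap A)$. The suggested union still has energy at most $z(S)$, and the proof of Theorem 5.6 is unchanged.

Apply Theorem 5.4 to $S'$ and average using (1). This replaces the leading factor $1/N$ on the right of (9) by $\delta/N$. The sum telescopes with the new $\theta_\tau$, and $1-(1-\delta/N)^N\ge1-e^{-\delta}$. ∎

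At $\delta=(1-\sqrt\beta)^2$ this benchmark is at least that of [1], apart from the factor $1-3\epsilon$ on the reward. Here, however, every $\delta\le1$ is available for all energies.

### 6.2 Exact Linear Constraints

**Theorem 6.2.** Fix $d$ and $\epsilon$. Let $f$ be a threshold reward. Consider $d$ linear equalities or inequalities on the indicator vector of a set, with integer coefficients in $[-W,W]$, together with one knapsack constraint written in binary. If these are satisfiable, a randomised algorithm finds a set that satisfies all of them and has expected reward at least $(1-1/e-3\epsilon)\mathrm{OPT}$. It runs in time polynomial in $W$ and the input length.

*Proof.* Let $\Gamma=\mathbb Z_{2nW+1}^d$, and label each action by its column of coefficients. The label of a set determines all $d$ left-hand sides, so the constraints define a set $\Gamma_0$.

Delete the actions that lie in no feasible set. The least-energy dynamic program identifies them. Now $\hat r=f([n])\le n\,\mathrm{OPT}$.

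Run BlockHedge with $f^t=f$ and $c^t=0$, and return the best set played. For a suitable $T=\mathcal O(n^2(n^2+N)\epsilon^{-2}\ln D)$, the regret term in Theorem 5.7 is at most $\epsilon T\,\mathrm{OPT}$. ∎

Only the size of $\Gamma$ matters in this argument. For example, the running time stays polynomial with $\mathcal O(\log n)$ parity constraints. The same holds if each of $\mathcal O(\log n)$ overlapping groups must be represented, by taking $\Gamma$ to be the sets of groups under union.

## 7 Conclusions and Open Problems

For maximum rewards, and for all threshold rewards, a hard budget, undiscounted costs and exact side constraints leave the approximation threshold at $1-1/e$. Two questions are not settled here.

* The exponent of the running time grows with $1/\epsilon$, so the algorithm is not practical, and it approaches $1-1/e$ without attaining it. Can the dependence on $1/\epsilon$ be polynomial?
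* For general monotone submodular rewards we prove only $1/2-\epsilon$. Theorem 5.6 treats one term $h_k$ at a time, and a general reward has no such decomposition. Is the threshold still $1-1/e$?

## A Deferred Proofs

**Proof of Lemma 5.3.** Consider Hedge on the experts of level at most $u$. The choice of Algorithm 1 at $u$ is drawn from Hedge's distribution, conditioned on the level being at most $u_0$. This event has probability $C(u_0)/C(u)\ge e^{-1/T}$. The two distributions are therefore within $1/T$ in total variation. Over $T$ trials this adds at most $2G$ to the regret of Hedge. ∎

**Proof of Theorem 4.3.** Whenever $C(u)>0$, we have $-\kappa GT\le\ln C(u)\le\ln D+\kappa GT$. So on each trial Algorithm 1 forms at most
$$P=T\big(\ln D+2\sqrt{2T\ln D}\big)+2$$
intervals, regardless of its gains.

Consider one layer of a table. For fixed $\gamma'$ and $I$, the proposal of the move $((\gamma',u'),I)$ is a step function of $u'$ with at most $P$ steps on each trial. Its cumulative gain thus has at most $TP$ steps. Hence $C$ is piecewise linear with $\mathcal O(|\Gamma|TP)$ pieces. We can evaluate it, find the intervals by binary search, and sample the choices, all in polynomial time. A single table therefore runs in polynomial time.

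List the rehearsal tables in order, followed by the playing tables. The functions fed to a table depend on the guess only through the sets read from earlier tables. Once these functions are fixed, $\Sigma$ splits into at most $|\Gamma|(TP+1)$ intervals, on each of which the table's entries have agreed on all trials so far.

By induction along the list, $\Sigma^{N+M}$ splits into at most $(|\Gamma|(TP+1))^{N+M}$ boxes of guesses with identical histories. On each trial we enumerate these boxes by rerunning the tables with their stored random bits. The Hedge weight of a box is its cardinality times the common weight of its guesses, so we can sample a box and play its suggestion. ∎

## B General Submodular Rewards

**Theorem B.1.** Let the $f^t$ be arbitrary monotone submodular functions with values in $[0,\hat r]$, each available through a value oracle once it is observed. For every fixed integer $M\ge2$ there is a polynomial-time learner that plays feasible sets and satisfies, for every feasible $S$,
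$$\mathbb E\sum_t\mu^t(X^t)\ge\sum_t\Big(\frac12\Big(1-\frac{1+\ln M}M\Big)f^t(S)-c^t(S)\Big)-\big(n+\sqrt M\big)\rho .$$

*Proof.* Omit the rehearsal. Draw a random partition $A_1,\dots,A_M$ and let $E_l=A_l\cup\dots\cup A_M$. For a guess $(\zeta_1,\dots,\zeta_M)$, let $X^t_l$ be the entry of Table$(A_l,|E_l|)$ at $\zeta_l$. Feed this table
$$g^t_l=\tfrac12f^t(\,\cdot\mid X^t_{<l}),\qquad\text{where } X^t_{<l}=X^t_1\cup\dots\cup X^t_{l-1}.$$
Suggest the union if it is feasible and $X_0$ otherwise, and run Hedge over the guesses. Feasibility and running time follow as in Section 4. Hedge loses at most $\sqrt M\rho$ against the correct guess, whose suggestion we again call $\bar X^t$.

Condition on the earlier blocks and their tables. Then $A_l$ is a $q_l$-sample of $E_l$, where $q_l=1/(M-l+1)$. Theorem 5.4 applies with the comparator $S\cap E_l$.

To bound its reward term, fix $t$ and drop it from the notation. For $s\in S$ define
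$$d_s=f(s\mid\bar X\cup S_{<s}),\qquad d_{s,l}=f(s\mid X_{<l}\cup S_{<s}),\qquad v_s=f(s\mid S_{<s}).$$
By submodularity, $d_s\le d_{s,l}\le v_s$ and $2g_l(S\cap E_l)\ge\sum_{s\in S\cap E_l}d_{s,l}$. The conditioning determines $d_{s,l}$, so
$$2\,\mathbb E\big[q_l(1-q_l)g_l(S\cap E_l)\big]\ge\mathbb E\sum_{s\in S\cap A_l}(1-q_l)d_{s,l}\ge\mathbb E\sum_{s\in S\cap A_l}(d_s-q_lv_s).$$

Now sum over $l$. We have
$$\sum_sd_s\ge f(S)-f(\bar X),\qquad\sum_sv_s=f(S),\qquad\sum_lq_l\le1+\ln M .$$
Also $\sum_lg_l(X_l)=\frac12f(\bar X)$. The comparator's cost terms sum in expectation to $c(S)$, and the regret terms sum in expectation to $n\rho$. Therefore
$$\mathbb E\sum_t\Big(\tfrac12f^t(\bar X^t)-c^t(\bar X^t)\Big)\ge\mathbb E\sum_t\Big(\tfrac12\Big(1-\frac{1+\ln M}M\Big)f^t(S)-\tfrac12f^t(\bar X^t)-c^t(S)\Big)-n\rho .$$
Rearranging proves the theorem. ∎

The proof of Theorem 6.2 turns this into an offline $(1/2-\epsilon)$-approximation under the same exact constraints.

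## C The Factor $1-1/e$ Cannot Be Improved

This is the standard online-to-offline argument. Feige [3] showed that, for every $\epsilon>0$, it is NP-hard to distinguish set systems in which some $k$ sets cover the universe from those in which any $k$ sets cover at most a $1-1/e+\epsilon$ fraction.

Suppose a polynomial-time learner has the factor $1-1/e+3\epsilon$ and regret $n^{\mathcal O(1)}T^{1-\Omega(1)}$. Make the sets its actions, with unit energies, budget $k$ and zero costs. On each trial draw a uniformly random element of the universe. Give reward $1$ to the sets that contain it and $0$ to the others.

The set $X^t$ is independent of the element drawn on trial $t$, so its expected maximum reward equals the expected fraction it covers. If a full cover exists and $T$ is a large enough polynomial, the set played on a random trial covers at least a $1-1/e+2\epsilon$ fraction in expectation. It then covers more than a $1-1/e+\epsilon$ fraction with probability at least $\epsilon$. In the other case this never happens. Hence $\mathrm{NP}=\mathrm{RP}$.
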